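\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title[Joint updates in Dykstra's algorithm]{Joint updates and the dual growth condition in the distributed Dykstra's algorithm}
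\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proved that the distributed Dykstra's algorithm with subdifferentiable functions converges if its bundle steps are synchronized and its dual variables are $O(\sqrt n)$ after $n$ cycles. We remove the first hypothesis and determine when the second is needed. For a schedule that uses the same blocks of vertices and edges in every cycle, convergence holds for all problems if and only if the maximal groups of jointly updated vertices are pairwise disjoint. For every other such schedule, the algorithm can converge to a nonoptimal point, however ties are broken. A dual bound of order $\sqrt n(\log n)^p$ then guarantees convergence up to a critical exponent $p=\frac12+\Theta(1/m)$, where $m$ is the dimension.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\mathcal G=(\V,\E)$ be a connected undirected graph with $|\V|\ge2$. Each vertex $i$ holds a point $\bar x_i\in\R^m$ and a closed convex function $f_i:\R^m\to\R\cup\{\infty\}$. By exchanging data along the edges, the vertices are to solve
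\begin{equation}\label{eq:P}
\min_{x\in\R^m}\ P(x):=\sum_{i\in\V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big].
\end{equation}
We assume throughout that $P$ is finite somewhere, and denote its minimizer by $x^*$.

\subsection{Distributed optimization algorithms}

When all $f_i$ vanish, \eqref{eq:P} is solved by repeated averaging along edges \cite{BGPS06}. Subgradient methods such as \cite{NO15} handle more general functions on time-varying graphs. The distributed Dykstra's algorithm of Pang \cite{Pan18a} extends averaging in another way. It attaches a dual variable to each vertex and edge, and at each step it maximizes the dual objective over a block of these variables. In \cite{Pan18b}, Pang added partial communication and a bundle step for functions accessed through subgradients.

\subsection{Dykstra's algorithm and the growth condition}

Dykstra's algorithm \cite{Dyk83} was identified as dual block coordinate ascent in \cite{Han88,GM89}. Such methods are analyzed under constraint qualifications in \cite{Han88,Tse93}. The Boyle--Dykstra theorem \cite{BD86,GM89} needs no constraint qualification; see \cite{HD97} for noncyclic orders. Its proof uses that the dual variables are $O(\sqrt n)$ after $n$ cycles. This is automatic when one function is treated at a time, but a joint update can change several dual variables by large amounts that cancel.

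The $O(\sqrt n)$ bound is therefore a hypothesis in \cite{Pan17a,Pan17b,Pan18a} and in the main theorem of \cite{Pan18b} (Theorem 3.19 there), which is the closest earlier result. The sufficient condition in \cite[Proposition 3.20]{Pan18b} allows only $O(\sqrt n)$ joint updates in $n$ cycles, and only finitely many that involve two constrained vertices. That theorem also needs \cite[Assumption 3.11]{Pan18b}: all subdifferentiable vertices open each cycle with a simultaneous bundle step, and none communicates between its last update and the end of the cycle. Later work addresses rates. The sublinear rates in \cite{Pan18c} assume bounded dual iterates, and those in \cite{WP24} assume a relative interior condition.

Failures of block coordinate methods are known in other settings. A related dual method without the quadratic term can stall \cite[Section 3]{Pan18a}, and the iterates of alternating minimization can fail to converge on a smooth convex function \cite{BP22}. We know of no earlier example showing that the growth hypothesis cannot be deleted.

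\subsection{Main contribution of this paper}

We call vertices that are linked through recurring joint updates a cluster. Theorem \ref{thm:conv} strengthens \cite[Theorem 3.19]{Pan18b} as follows.
\begin{enumerate}
\item The synchronization assumption is dropped.
\item No growth condition is imposed on a cluster that is updated as a whole once per cycle, or that satisfies a constraint qualification of its own.
\item On the other clusters, $O(\sqrt n)$ is relaxed to $O\big(\sqrt n(\log n)^{\frac12+\frac2{m|\V|}}\big)$.
\end{enumerate}
Theorem \ref{thm:dich} gives the converse for schedules that use the same blocks of vertices and edges in every cycle. If some cluster is never updated as a whole, then there is a problem on which the algorithm converges to the wrong point. For each such schedule, the exponent in (3) is optimal up to the constant in front of $1/m$.

\subsection{Other contributions of this paper}

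Our proof allows bundle steps to keep any number of cuts and to be part of a joint update. Example \ref{ex:pair} shows that inserting joint steps into a convergent schedule can destroy convergence, although no such step decreases the dual objective.

\subsection{Notation}

Bold letters denote vectors and subspaces in $\mathbf X=[\R^m]^{\V}$, and $x_i$ is the $i$-th component of $\x$. For $U\subset\V$ and $u\in\R^m$, the vector $\one_Uu$ equals $u$ on $U$ and $0$ elsewhere. We write $\one u=\one_\V u$ and $D=\{\one u:u\in\R^m\}$. Let $\bar\E=\E\times\{1,\dots,m\}$. For a block $S\subset\V\cup\bar\E$, put
\[
H(S)=\{\x\in\mathbf X:[x_i]_k=[x_j]_k\text{ for all }((i,j),k)\in S\}\supset D.
\]
The orthogonal projection onto a subspace $W$ is $\Pi_W$, and $\ri$ is the relative interior. The letter $C$ denotes positive constants that do not depend on the iteration counters.

\section{The algorithm and its basic estimates}

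\subsection{Algorithm description}

As in \cite{Pan18b}, $\V_4\subset\V$ is the set of vertices whose functions are accessed through subgradients, and $\dom f_i=\R^m$ for $i\in\V_4$. Below, $z_i^t$ is the dual variable of vertex $i$, and $\bv^t$ is the sum of the dual variables of the edges.

\begin{alg}\label{alg}(Distributed Dykstra's algorithm)
Start with $\bv^0\in D^\perp$ and affine functions $\ell_i^0\le f_i$ with gradients $z_i^0$. Let $\x^0=\bar\x-\z^0-\bv^0$. For $t=1,2,\dots$:
\begin{itemize}
\item[01] Choose a block $S_t\subset\V\cup\bar\E$.
\item[02] For each vertex $i\in S_t\setminus\V_4$, let $g_i^t=f_i$. For $i\in S_t\cap\V_4$, choose a convex function $g_i^t$ with $\ell_i^{t-1}\le g_i^t\le f_i$.
\item[03] Keep $z_i^t=z_i^{t-1}$ and $\ell_i^t=\ell_i^{t-1}$ for $i\notin S_t$. Find the other variables so that
\begin{equation}\label{eq:step}
\begin{gathered}
\x^t=\bar\x-\z^t-\bv^t\in H(S_t),\qquad \bv^t-\bv^{t-1}\in H(S_t)^\perp,\\
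z_i^t\in\partial g_i^t(x_i^t)\quad\text{for all }i\in S_t\cap\V.
\end{gathered}
\end{equation}
\item[04] For $i\in S_t\cap\V$, let $\ell_i^t(\cdot)=g_i^t(x_i^t)+\ip{z_i^t}{\cdot-x_i^t}$.
\end{itemize}
\end{alg}

The relations \eqref{eq:step} are the optimality conditions for maximizing the dual objective over the block $S_t$, with $g_i^t$ in place of $f_i$. A \emph{run} is any infinite sequence obeying these rules. Thus, as in \cite{Pan18b}, convergence statements presuppose that the block maxima are attained. In any run, $\bv^t\in D^\perp$, and $\ell_i^t$ is an affine minorant of $f_i$ with gradient $z_i^t$. Line 04 is the aggregation step of bundle methods \cite{Kiw83}.

We say that $i\in S_t\cap\V_4$ \emph{receives a cut} at step $t$ if
\[
g_i^t(\cdot)\ge f_i(x_i^{t-1})+\ip{s}{\cdot-x_i^{t-1}}\quad\text{for some }s\in\partial f_i(x_i^{t-1}).
\]
Fix an integer $\bar w\ge1$. Cycle $n$ consists of the steps $(n-1)\bar w<t\le n\bar w$.

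\begin{assumption}\label{ass}(Coverage)
In each cycle, every vertex lies in some $S_t$, every vertex of $\V_4$ receives a cut, and the subspaces $H(S_t)$ intersect in $D$.
\end{assumption}

The last condition says that, for each coordinate, the edges transmitting it during the cycle connect $\V$.

\begin{rem}\label{rem:same}(Relation to \cite{Pan18b})
From its third cycle on, any run covered by \cite[Theorem 3.19]{Pan18b} is a run of Algorithm \ref{alg} satisfying Assumption \ref{ass}. In a bundle step there, $S_t\subset\V_4$ and $g_i^t$ is the maximum of $\ell_i^{t-1}$ and one cut.\footnote{We follow Section 2 and the text of Section 3 of \cite{Pan18b}, where the new model takes the value of this maximum at the new point. The displayed update in Algorithm 3.10 there has the value of the old model in its place.} In the other steps, $g_i^t=\ell_i^{t-1}$ for $i\in S_t\cap\V_4$. The redistribution of edge variables between cycles does not change $\bv^t$.
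\end{rem}

\subsection{Estimates that need no growth condition}

The function
\[
L^t(\x)=\tfrac12\|\x-\bar\x\|^2+\sum_{i\in\V}\ell_i^t(x_i)+\ip{\bv^t}{\x}
\]
has gradient $\x-\x^t$. Its minimum $F^t$ is the minorized dual value denoted by $F_{n,w}$ in \cite{Pan18b}. We have
\begin{equation}\label{eq:L}
L^t(\x)=F^t+\tfrac12\|\x-\x^t\|^2\quad\text{and}\quad L^t(\one u)\le P(u)\text{ for all }u\in\R^m.
\end{equation}
Let $E_i^t=f_i(x_i^t)-\ell_i^t(x_i^t)\ge0$, which is zero if $i\in S_t\setminus\V_4$. For $n\ge2$, let $\delta_n$ be the sum of $\|\x^t-\x^{t-1}\|$ over cycles $n-1$ and $n$.

\begin{lem}\label{lem:basic}(Basic estimates)
Under Assumption \ref{ass}, every run has these properties.
\begin{enumerate}
\item $F^t\ge F^{t-1}+\frac12\|\x^t-\x^{t-1}\|^2$ and $\frac12\|\x^t-\one x^*\|^2\le P(x^*)-F^t$. Hence $\{\x^t\}$ is bounded, and $\sum_t\|\x^t-\x^{t-1}\|^2$ and $\sum_n\delta_n^2$ are finite.
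\item $\ell_i^t(x^*)\ge-C$ for all $i$. If $\dom f_i=\R^m$, then $\{z_i^t\}$ is bounded.
\item $E_i^t\le C\delta_n$ for $i\in\V_4$ and $t$ in cycle $n\ge2$.
\item $\|x_i^t-x_j^{t'}\|\le C\delta_n$ for all $i,j\in\V$ and all $t,t'$ in cycles $n-1$ and $n$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Lines 02--04 give
\begin{equation}\label{eq:up}
\ell_i^t(x_i^t)\ge\ell_i^{t-1}(x_i^t)\quad\text{for all }i\in\V.
\end{equation}
Since $\ip{\bv^t-\bv^{t-1}}{\x^t}=0$, we get $L^t(\x^t)\ge L^{t-1}(\x^t)$. Both inequalities now follow from \eqref{eq:L}.

(2) We have $\sum_i\ell_i^t(x^*)\ge F^0-\frac12\|\one x^*-\bar\x\|^2$, and the $i$-th summand is at most $f_i(x^*)$. So each summand is bounded below. If $f_i$ is finite everywhere, then $\ell_i^t(x^*)+\|z_i^t\|\le\max\{f_i(u):\|u-x^*\|\le1\}<\infty$.

(3) The function $f_i$ is Lipschitz on bounded sets and has bounded subgradients there. So (2) and \eqref{eq:up} give $E_i^t\le E_i^{t-1}+C\|\x^t-\x^{t-1}\|$ at every step. If $i$ receives a cut at step $t$, then $E_i^t=f_i(x_i^t)-g_i^t(x_i^t)\le C\|\x^t-\x^{t-1}\|$. Sum these estimates, starting from a cut in cycle $n-1$.

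(4) Fix a coordinate $k$. If $((i,j),k)$ is used in cycle $n$, then $[x_i]_k=[x_j]_k$ at that step, so these numbers differ by at most $2\delta_n$ throughout both cycles. Such edges connect $\V$, and $\|\x^t-\x^{t'}\|\le\delta_n$.
\end{proof}

\section{Convergence under a weaker growth condition}

Assumption \ref{ass} is in force throughout this section.

\subsection{Teams and clusters}

\begin{defn}(Teams and clusters)
For a block $S$, let $\mathcal G(S)$ be the graph on $\V$ whose edges are the $(i,j)$ with $((i,j),k)\in S$ for some $k$. The \emph{teams} of $S$ are the nonempty sets $U\cap S$, where $U$ is a connected component of $\mathcal G(S)$. The \emph{clusters} are the classes of the finest partition of $\V$ such that every set that is a team of $S_t$ for infinitely many $t$ lies in one class.
\end{defn}

There are finitely many possible teams, so for large $t$ every team of $S_t$ lies in a cluster. Blocks consisting only of edges have no teams.

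\begin{defn}\label{def:settled}(Settled clusters)
A cluster $K$ is \emph{settled} if it has a nonempty subset $J$ such that
\begin{enumerate}
\item[(a)] every sufficiently late cycle has a step $t$ for which $J\subset S_t$ and every vector of $H(S_t)$ is constant on $J$, and
\item[(b)] $\ri\big(\bigcap_{i\in J}\dom f_i\big)\cap\bigcap_{i\in K\setminus J}\ri\dom f_i\ne\emptyset$.
\end{enumerate}
\end{defn}

\begin{example}\label{ex:settled}(Two extreme cases)
For $J=K$, condition (b) follows from feasibility. So a cluster that is updated as a whole once per cycle is settled, whatever the functions and the other blocks are. For $|J|=1$, condition (a) is automatic, and (b) is a constraint qualification of the classical kind (compare \cite{Han88,Tse93}) that involves only $K$. It holds if at most one $f_i$ with $i\in K$ takes the value $\infty$.
\end{example}

For a cluster $K$, let $\Lambda_K^t=\sum_{i\in K}\ell_i^t$. This is an affine function on $\R^m$ with gradient $Z_K^t=\sum_{i\in K}z_i^t$. Although its summands may jump, the sum is under control.

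\begin{lem}\label{lem:cluster}(Sums over a cluster)
For each cluster $K$, we have $\|Z_K^t\|=O(\sqrt t)$. Moreover, for all large $t$ and all $u\in\R^m$,
\begin{equation}\label{eq:transfer}
\Lambda_K^t(u)\ge\Lambda_K^{t-1}(u)-\|\x^t-\x^{t-1}\|\,\|\one u-\x^t\|.
\end{equation}
\end{lem}

\begin{proof}
Let $t$ be large, and let $U$ be the union of the components of $\mathcal G(S_t)$ that meet $K\cap S_t$. Then $U\cap S_t=K\cap S_t$. Given $\bh\in H(S_t)$, let $\bh'$ equal $\bh$ on $U$ and $0$ elsewhere. Then $\bh'\in H(S_t)$, so \eqref{eq:step} gives
\begin{equation}\label{eq:cancel}
\Big|\sum_{i\in K}\ip{z_i^t-z_i^{t-1}}{h_i}\Big|
=|\ip{\x^t-\x^{t-1}}{\bh'}|\le\|\x^t-\x^{t-1}\|\,\|\bh\|.
\end{equation}
Taking $\bh\in D$ shows that $\|Z_K^t-Z_K^{t-1}\|\le C\|\x^t-\x^{t-1}\|$. The first claim follows from Lemma \ref{lem:basic}(1) and the Cauchy--Schwarz inequality. Next,
\[
\Lambda_K^t(u)-\Lambda_K^{t-1}(u)=\sum_{i\in K}(\ell_i^t-\ell_i^{t-1})(x_i^t)+\sum_{i\in K}\ip{z_i^t-z_i^{t-1}}{u-x_i^t}.
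\]
Apply \eqref{eq:up} to the first sum, and \eqref{eq:cancel} with $\bh=\one u-\x^t$ to the second.
\end{proof}

For a settled cluster $K$, fix $J$ as in Definition \ref{def:settled}. Let $\mathbf Y_K$ be the convex set of all $\mathbf y\in\mathbf X$ that vanish outside $K$, are constant on $J$, and satisfy $y_i\in\dom f_i$ for $i\in K$. Let $\mathbf M_K$ be the span of $\mathbf Y_K\cup\{\one_Ku:u\in\R^m\}$.

\begin{lem}\label{lem:settled}(Dual growth on a settled cluster)
If $K$ is settled, then $\|\Pi_{\mathbf M_K}\z^t\|=O(\sqrt t)$.
\end{lem}

\begin{proof}
It suffices to show that $|\ip{\z^t}{\mathbf y}|=O(\sqrt t)$ for each fixed $\mathbf y$ in the spanning set. For $\mathbf y=\one_Ku$, this is Lemma \ref{lem:cluster}.

Now let $\mathbf y\in\mathbf Y_K$. Take $\hat u$ in the intersection in Definition \ref{def:settled}(b), and put $\bh=\mathbf y-\one_K\hat u$. Since $\one_K\hat u\in\ri\mathbf Y_K$, there is $\eta>0$ with $\one_K\hat u\pm\eta\bh\in\mathbf Y_K$. Therefore
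\[
\Lambda_K^t(\hat u)\pm\eta\ip{\z^t}{\bh}\le\sum_{i\in K}f_i(\hat u\pm\eta h_i)\le C.
\]
By Lemmas \ref{lem:basic}(2) and \ref{lem:cluster}, $\Lambda_K^t(\hat u)=\Lambda_K^t(x^*)+\ip{Z_K^t}{\hat u-x^*}\ge-C\sqrt t$. So $|\ip{\z^t}{\bh}|=O(\sqrt t)$, and the claim follows.
\end{proof}

\subsection{The convergence theorem}

We need one geometric fact. Its proof, given in the appendix, is a volume argument of the kind used for approximating convex bodies \cite{Dud74}, and we claim no novelty for it.

\begin{lem}\label{lem:pack}(One-sided packing)
Let $d\ge1$ and $0<\eta\le1$. Suppose $q_1,\dots,q_N$ and $w_1,\dots,w_N$ lie in the unit ball of $\R^d$, and $\ip{w_j}{q_j-q_i}\ge\eta$ whenever $i<j$. Then $N\le C_d\,\eta^{-(d+1)/2}$, where $C_d$ depends only on $d$.
\end{lem}

\begin{thm}\label{thm:conv}(Convergence to the primal minimizer)
Consider a run of Algorithm \ref{alg} under Assumption \ref{ass}, and let $\beta=\frac2{m|\V|}$. Suppose that every vertex $i$ whose cluster is not settled satisfies
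\begin{equation}\label{eq:growth}
\|z_i^{n\bar w}\|=O\big(\sqrt n\,(\log n)^{\frac12+\beta}\big).
\end{equation}
Then $F^t\to P(x^*)$ and $\x^t\to\one x^*$. In particular, this holds with no growth condition if all clusters are settled.
\end{thm}

The true dual value lies between $F^t$ and $P(x^*)$, so it converges as well. By Remark \ref{rem:same}, Lemma \ref{lem:basic} and Theorem \ref{thm:conv} contain \cite[Theorem 3.19]{Pan18b}, apart from its item (v), which is an intermediate step of the proof there.

\begin{proof}
Let $F^\infty=\lim_tF^t$. By Lemma \ref{lem:basic}(1), it suffices to rule out that $\gamma:=P(x^*)-F^\infty>0$. Suppose $\gamma>0$, and consider large $n$.

\textbf{Step 1: Test points.} For a settled cluster $K$, let $t_K$ be a step of cycle $n$ as in Definition \ref{def:settled}(a). For the other clusters, let $t_K=n\bar w$. For $i\in K$, let $\tau_i$ be the last step $t\le t_K$ with $i\in S_t$. It lies in cycle $n-1$ or $n$. Define
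\begin{gather*}
y_i^n=x_i^{\tau_i},\qquad \xi^n=\frac1{|\V|}\sum_{i}y_i^n,\qquad \bp^n=\mathbf y^n-\one\xi^n\in D^\perp,\\
\gamma_n=\sum_if_i(y_i^n)+\tfrac12\|\one\xi^n-\bar\x\|^2-F^\infty.
\end{gather*}
Each $\gamma_n$ is finite. By Lemma \ref{lem:basic}(4),
\begin{equation}\label{eq:close}
\|\bp^n\|\le C\delta_n\quad\text{and}\quad\|\one\xi^n-\x^t\|\le C\delta_n\text{ for $t$ in cycle }n.
\end{equation}
As $\{\xi^n\}$ is bounded and the $f_i$ are lower semicontinuous, $\liminf_n\gamma_n\ge\gamma$.

For a cluster $K$ that is not settled, let $\mathbf M_K$ consist of all vectors vanishing outside $K$. Let $\mathbf M$ be the orthogonal sum of all the $\mathbf M_K$. It does not depend on $n$, and $\bp^n\in\mathbf M\cap D^\perp$. Put $\bw^n=\Pi_{\mathbf M\cap D^\perp}\z^{n\bar w}$. Lemma \ref{lem:settled} and \eqref{eq:growth} give
\begin{equation}\label{eq:w}
\|\bw^n\|\le C\sqrt n\,(\log n)^{\frac12+\beta}.
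\end{equation}

\textbf{Step 2: Two inequalities.} For large $n$ and $n'$, the bounds $\ell_i^{n\bar w}(y_i^{n'})\le f_i(y_i^{n'})$ give $F^{n\bar w}\le L^{n\bar w}(\one\xi^{n'})\le\gamma_{n'}+F^\infty-\ip{\z^{n\bar w}}{\bp^{n'}}$. Thus
\begin{equation}\label{eq:upper}
\ip{\bw^n}{\bp^{n'}}\le\gamma_{n'}+(F^\infty-F^{n\bar w}).
\end{equation}
For a bound in the other direction, note that $L^{n\bar w}(\one\xi^n)\to F^\infty$ by \eqref{eq:L} and \eqref{eq:close}. Summing \eqref{eq:transfer} over $t_K<t\le n\bar w$ and using $\ell_i^{t_K}=\ell_i^{\tau_i}$, we get
\begin{align*}
L^{n\bar w}(\one\xi^n)&\ge\tfrac12\|\one\xi^n-\bar\x\|^2+\sum_K\Lambda_K^{t_K}(\xi^n)-C\delta_n^2\\
&=\gamma_n+F^\infty-\sum_iE_i^{\tau_i}-\sum_K\sum_{i\in K}\ip{z_i^{t_K}}{p_i^n}-C\delta_n^2.
\end{align*}
The terms $E_i^{\tau_i}$ tend to $0$ by Lemma \ref{lem:basic}(3). For a settled $K$, replacing $t_K$ by $n\bar w$ changes the inner sum by at most $C\sqrt n\,\delta_n$, by Lemma \ref{lem:settled}. Hence
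\begin{equation}\label{eq:lower}
\ip{\bw^n}{\bp^n}\ge\gamma_n-C\sqrt n\,\delta_n-o(1).
\end{equation}

\textbf{Step 3: Comparing different time scales.} Let $n_j$ minimize $\delta_n$ over $4^j\le n<4^{j+1}$. Then $\sum_j4^j\delta_{n_j}^2<\infty$. Fix $\eps>0$. For large $N$, at least half of the integers $j\in[N,2N)$ satisfy $4^j\delta_{n_j}^2\le\eps^2/N$. Among them, choose a set $I$ of at least $N/6$ integers that are congruent modulo $3$.

Put $q_j=\bp^{n_j}/\gamma_{n_j}$ and $w_j=\bw^{n_j}$. For $j\in I$ we have $\sqrt{n_j}\,\delta_{n_j}\le2\eps/\sqrt N$. So for large $N$, \eqref{eq:upper} and \eqref{eq:lower} imply
\[
\ip{w_j}{q_j}\ge\tfrac12\quad\text{and}\quad\ip{w_j}{q_i}\le2\quad\text{for all }i,j\in I.
\]
By \eqref{eq:close} and \eqref{eq:w}, there is $C_1$ independent of $\eps$ and $N$ such that
\[
\|q_j\|\le C_1\eps2^{-j}N^{-\frac12}\quad\text{and}\quad\|w_j\|\le C_12^jN^{\frac12+\beta}\quad\text{for all }j\in I.
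\]
Divide $q_j$ and $w_j$ by these bounds to obtain $\tilde q_j$ and $\tilde w_j$ in the unit ball of $D^\perp$. Let $M=C_1^2\eps N^\beta$, which exceeds $1$ for large $N$. For $i<j$ in $I$,
\[
\ip{\tilde w_j}{\tilde q_j-\tilde q_i}\ge\frac1M\Big(\frac12-2\cdot2^{i-j}\Big)\ge\frac1{4M}.
\]
Apply Lemma \ref{lem:pack} with $d=m|\V|-1\ge\dim D^\perp$. Since $(d+1)/2=1/\beta$,
\[
N/6\le C_d(4C_1^2\eps)^{1/\beta}N.
\]
This is false for small $\eps$.
\end{proof}

\section{The schedules that need a growth condition}

\subsection{The classification}

In this section, blocks are subsets of $\V\cup\E$, where an edge stands for all $m$ of its coordinates. One schedule $\{S_t\}$ then makes sense in every dimension. We call it \emph{repetitive} if the same family of blocks is used in every cycle, and these blocks cover $\V$ and the edges of a connected spanning subgraph. The order and multiplicities of the blocks may vary between cycles. A team of one of the blocks is \emph{maximal} if it is not properly contained in a team of any of them.

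\begin{thm}\label{thm:dich}(Classification of repetitive schedules)
Fix a repetitive schedule.
\begin{enumerate}
\item Suppose the maximal teams are pairwise disjoint. Then $\x^t\to\one x^*$ for every $m$, every feasible problem \eqref{eq:P}, and every run satisfying Assumption \ref{ass}.
\item Suppose some vertex $o$ lies in exactly $b\ge2$ maximal teams. Let $r\ge1$ be an integer and let $m\ge b(r+3)+1$. Then there is a feasible problem with $\V_4=\emptyset$ and $\bar\x=0$, in which each $f_i$ with $i\ne o$ is the indicator function of a subspace, such that:
\begin{enumerate}
\item[(a)] There is a run with $\z^0=\bv^0=0$ and
\[
\|\z^t\|+\|\bv^t\|=O\big(\sqrt t\,(\log t)^{\frac12+\frac5r}\big).
\]
\item[(b)] All runs with $\z^0=\bv^0=0$ have the same primal iterates. These converge to $0$, while $x^*\ne0$.
\end{enumerate}
\end{enumerate}
\end{thm}

In case (1), the clusters are the maximal teams, and each is settled with $J=K$. So (1) follows from Theorem \ref{thm:conv}. Before proving (2), we record two consequences.

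\begin{cor}(Critical exponent)
For a schedule as in Theorem \ref{thm:dich}(2), let $p^*(m)$ be the supremum of all $p$ such that, in dimension $m$, Assumption \ref{ass} and the bound $\|\z^{n\bar w}\|=O(\sqrt n(\log n)^p)$ always imply $\x^t\to\one x^*$. For $m\ge4b+1$,
\[
\frac2{m|\V|}\le p^*(m)-\frac12\le\frac5{\lfloor(m-1)/b\rfloor-3}.
\]
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:conv} with Theorem \ref{thm:dich}(2) for $r=\lfloor(m-1)/b\rfloor-3$.
\end{proof}

\begin{example}\label{ex:pair}(Pairwise joint updates)
Take all single vertices and single edges as blocks, and add the blocks $\{i,j,(i,j)\}$ for $(i,j)$ in a set $\E'\subset\E$. The algorithm converges on all problems if and only if $\E'$ is a matching. On a path with three vertices and $\E'=\E$, it fails for $m=9$.
\end{example}

\subsection{Construction of the counterexample}

As in other counterexamples in convex optimization, such as those of \cite{BP22}, we prescribe a trajectory and then fit a convex function to it. Each maximal team through $o$ gets its own subspace. While one team holds $x_o$ near a small vector in its subspace, it moves $z_o$ far out in the other subspaces at no cost. The next team can then only move $x_o$ to another small vector.

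In this subsection and in the proofs of its lemmas, the constants in $C$ and $\asymp$ depend only on the schedule, $m$ and $r$.

\textbf{Subspaces.} Let $T_1,\dots,T_b$ be the maximal teams containing $o$. Take an orthogonal decomposition
\begin{equation}\label{eq:decomp}
\R^m=\R e\oplus Y_1\oplus\dots\oplus Y_b,\qquad\|e\|=1,
\end{equation}
where each $Y_c$ contains a fixed isometric copy of $\R^{r+3}$. For $i\ne o$, let $f_i$ be the indicator function of
\[
A_i=\R e\oplus\bigoplus_{c:\,i\in T_c}Y_c.
\]
If $o\in S_t$, let $U_t$ be the component of $o$ in $\mathcal G(S_t)$, and put
\[
I_t=\{c:U_t\cap S_t\subset T_c\}\ne\emptyset,\qquad W_t=\R e\oplus\bigoplus_{c\in I_t}Y_c.
\]
Then $W_t$ is the intersection of the $A_i$ over $i\in(U_t\cap S_t)\setminus\{o\}$, an empty intersection being $\R^m$. By the maximality of the $T_c$,
\begin{equation}\label{eq:visit}
\text{for each $c$, every cycle has a step $t$ with $o\in S_t$ and $I_t=\{c\}$.}
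\end{equation}
For all $t$, let
\[
\bA_t=\{\x\in H(S_t):x_i\in A_i\text{ for all vertices }i\in S_t\setminus\{o\}\}.
\]
If $o\notin S_t$, let $\bA_t^\circ=\bA_t$. If $o\in S_t$, let $\bA_t^\circ=\{\x\in\bA_t:x_o=0\}$, so that $\bA_t$ is the orthogonal sum of $\bA_t^\circ$ and $\one_{U_t}W_t$. Write $\Pi_t$ for the projection onto $\bA_t^\circ$.

\textbf{Phases.} We give each time $t$ a phase $k(t)$, and each phase $k$ a label $c_k\in\{1,\dots,b\}$. Let $k(0)=1$ and $c_1=1$. If $o\in S_t$ and $c_{k(t-1)}\notin I_t$, let $k(t)=k(t-1)+1$ and $c_{k(t)}=\min I_t$. Otherwise let $k(t)=k(t-1)$. Thus $c_{k(t)}\in I_t$ whenever $o\in S_t$. By \eqref{eq:visit}, every label occurs in every cycle, so
\begin{equation}\label{eq:phase}
t/\bar w\le k(t)\le t+1,\qquad \pi(k,c):=\min\{l\ge k:c_l=c\}\le k+2\bar w.
\end{equation}

\textbf{Points and slopes.} List $\mathbb Z^r$ as $\zeta_0,\zeta_1,\dots$ in order of nondecreasing norm. Let $\eps\in(0,1)$ be a parameter. For $k\ge1$ and $j=j(k):=\lfloor\log_2k\rfloor$, put
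\begin{gather*}
\theta_k=2^{-j/2}(1+j)^{-\frac12-\frac1r},\qquad
s_k=\eps\theta_k(1+j)^{-\frac2r},\qquad
R_k=2^{j/2}(1+j)^{\frac12+\frac5r},\\
\omega_k=(\zeta_j,2^{-j}k)\in\R^{r+1},\qquad
\lambda_k=2+\sum_{l\ge k}\theta_l^2.
\end{gather*}
The series converges, since $\sum_l\theta_l^2=\sum_j(1+j)^{-1-2/r}$. In the copy of $\R^{r+3}$ inside $Y_{c_k}$, define
\[
a_k=s_k\big(1,\ \omega_k,\ \|\omega_k\|^2\big),\qquad
u_k=s_k^{-1}\big(1-2\|\omega_k\|^2,\ 4\omega_k,\ -2\big).
\]
This is the standard lifting to a paraboloid, and it gives
\begin{equation}\label{eq:lift}
\ip{u_k}{a_l}=\frac{s_l}{s_k}\big(1-2\|\omega_k-\omega_l\|^2\big)\quad\text{if }c_k=c_l.
\end{equation}
Counting lattice points shows that $\|\omega_k\|\asymp(1+j)^{1/r}$. Hence
\begin{equation}\label{eq:sizes}
\|a_k\|\le C\eps\theta_k,\qquad\|u_k\|\asymp\|\omega_k\|^2/s_k\asymp R_k/\eps.
\end{equation}
The slope for phase $k$ is
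\[
\nu_k=e+\sum_{c=1}^b\lambda_{\pi(k,c)}u_{\pi(k,c)}.
\]
Note that $\nu_{k+1}-\nu_k\in Y_{c_k}$. By the definition of the phases,
\begin{equation}\label{eq:free}
a_{k(t)}\in W_t\quad\text{and}\quad\nu_{k(t)}-\nu_{k(t-1)}\in W_t^\perp\quad\text{whenever }o\in S_t.
\end{equation}

\textbf{The trajectory.} Let $\rho_k\in[0,\eps\theta_k]$ be further parameters. Start from $\x^0=0$ and $h^0=0\in\R^m$. If $o\notin S_t$, let $\x^t=\Pi_t\x^{t-1}$ and $h^t=h^{t-1}$. If $o\in S_t$, let $k=k(t)$ and
\begin{equation}\label{eq:rec}
\begin{gathered}
h^t=\frac{\Pi_{W_t}\big(h^{t-1}+\sum_{i\in U_t}x_i^{t-1}\big)-|U_t|a_k}{1+|U_t|\rho_k},\\
y^t=a_k+\rho_kh^t\in W_t,\qquad\x^t=\Pi_t\x^{t-1}+\one_{U_t}y^t.
\end{gathered}
\end{equation}
For all $t\ge0$, put $z_o^t=\nu_{k(t)}+h^t-\nu_1$. Then
\begin{equation}\label{eq:orth}
\x^t\in\bA_t\quad\text{and}\quad\mathbf r^t:=\x^{t-1}-\x^t-\one_{\{o\}}(z_o^t-z_o^{t-1})\in\bA_t^\perp.
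\end{equation}
This is clear if $o\notin S_t$. If $o\in S_t$, then $\mathbf r^t\perp\bA_t^\circ$ because the vectors of $\bA_t^\circ$ vanish on $U_t$. Also, by \eqref{eq:free} and \eqref{eq:rec},
\[
\Pi_{W_t}\sum_{i\in U_t}r_i^t=\Pi_{W_t}\Big(\sum_{i\in U_t}x_i^{t-1}-|U_t|y^t-h^t+h^{t-1}\Big)=0,
\]
so $\mathbf r^t\perp\one_{U_t}W_t$.

\textbf{The function.} Let $\chi$ be the Huber function, equal to $\frac12\|z\|^2$ for $\|z\|\le1$ and to $\|z\|-\frac12$ otherwise. It is convex, and $0\le\chi(z)\le\|z\|$. Define
\[
\phi_k(z)=\ip{a_k}{z}+\rho_k\chi(z-\nu_k),\qquad
\psi(z)=\max\Big\{\ip ez,\ \sup_k\phi_k(z)\Big\}.
\]
The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:small}(The trajectory is small)
There is $\kappa>0$, independent of $\eps$ and $\{\rho_k\}$, such that if $\kappa\eps<1$, then $\|\x^t\|$ and $\|h^t\|$ are at most $\kappa\eps\theta_{k(t)}$ for all $t$.
\end{lem}

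\begin{lem}\label{lem:piece}(The active piece)
Let $\kappa>0$. For every sufficiently small $\eps$, there are $\rho_k\in(0,\eps\theta_k]$ with $\rho_k\|\nu_k\|\le\frac1{4|\V|}$ such that, for every $k$, $\psi=\phi_k$ on the ball $B_k=\{z:\|z-\nu_k\|\le\kappa\eps\theta_k\}$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:dich}(2)}

Take $\kappa$ from Lemma \ref{lem:small}, and then $\eps<1/\kappa$ and $\{\rho_k\}$ from Lemma \ref{lem:piece}. Since $\phi_k(z)\le C\|z\|+1$, the convex function $\psi$ is finite. Define
\[
f_o=\psi^*-\ip{\nu_1}{\cdot}.
\]
This function is closed, convex and bounded below by $-\psi(\nu_1)$, so $\z^0=0$ is an admissible start. Moreover, $z\in\partial f_o(y)$ if and only if $y\in\partial\psi(z+\nu_1)$.

\textbf{Step 1: The trajectory is a run.} Let $o\in S_t$ and $k=k(t)$. The point $\nu_k+h^t$ lies in $B_k$, and $\|h^t\|<1$. Since $\psi\ge\phi_k$ with equality at this point,
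\[
y^t=\nabla\phi_k(\nu_k+h^t)\in\partial\psi(\nu_k+h^t).
\]
That is, $z_o^t\in\partial f_o(x_o^t)$. Next, for every $t$,
\[
\bA_t^\perp=H(S_t)^\perp+\sum_{i\in(S_t\cap\V)\setminus\{o\}}\one_{\{i\}}A_i^\perp.
\]
Split $\mathbf r^t$ among these summands by a linear map that depends only on $S_t$, and use the parts as the increments of $\bv^t$ and of the $z_i^t$ with $i\ne o$. Then $z_i^t\in A_i^\perp$ for $i\neq o$, and \eqref{eq:orth} gives \eqref{eq:step}.

\textbf{Step 2: Dual growth.} Here $\eps$ is fixed and is absorbed in the constants. By Step 1 and Lemma \ref{lem:small},
\[
\|\z^t\|+\|\bv^t\|\le C\sum_{s\le t}\theta_{k(s)}+C\sum_{k<k(t)}\|\nu_{k+1}-\nu_k\|.
\]
The first sum is $O(\sqrt t)$, by \eqref{eq:phase} and $\theta_k\le\sqrt{2/k}$.

For the second sum, write $\nu_{k+1}-\nu_k=\lambda_lu_l-\lambda_ku_k$, where $l=\pi(k+1,c_k)\le k+1+2\bar w$. If $j(l)=j(k)=j$, then $\lambda_k-\lambda_l\le C2^{-j}$ and $\|u_l-u_k\|\le C2^{-j}/s_k$, so the difference has norm at most $C2^{-j}R_k$. For each $j$, at most $2\bar w+1$ indices $k$ with $j(k)=j$ have $j(l)\ne j$, and each contributes at most $CR_k$. So the indices with $j(k)=j$ contribute at most $CR_{2^j}$ in total. These bounds grow geometrically in $j$, so the second sum is $O(R_{k(t)})$. This proves (a).

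\textbf{Step 3: Uniqueness.} Suppose another run with $\z^0=\bv^0=0$ has the same $\x^{t-1}$ and $z_o^{t-1}$, and produces $\tilde\x$ and $\tilde z_o$ at step $t$. Its variables $z_i$ with $i\ne o$ stay in $A_i^\perp$, so $(\tilde\x,\tilde z_o)$ also satisfies \eqref{eq:orth}. Subtracting the two relations and pairing with $\tilde\x-\x^t\in\bA_t$ gives
\[
\|\tilde\x-\x^t\|^2+\ip{\tilde z_o-z_o^t}{\tilde x_o-x_o^t}=0.
\]
If $o\notin S_t$, then $\tilde z_o=z_o^t$, and so $\tilde\x=\x^t$.

If $o\in S_t$, the monotonicity of $\partial f_o$ gives $\tilde\x=\x^t$. Hence $\tilde z_o+\nu_1$ minimizes $\psi-\ip{y^t}{\cdot}$. With $k=k(t)$, this function majorizes $\phi_k-\ip{y^t}{\cdot}$ and agrees with it at $\nu_k+h^t$. That point is the unique minimizer of the smaller function, because $\rho_k>0$ and $\|h^t\|<1$. So $\tilde z_o=z_o^t$. By induction, the primal iterates of the two runs coincide. They tend to $0$ by Lemma \ref{lem:small}.

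\textbf{Step 4: The limit is not optimal.} Since $a_k\to0$, we have $\psi\ge0$. Also $\psi\ge\ip e\cdot$. So $\psi^*\le0$ at $0$ and at $e$, and hence on the segment between them. This segment lies in every $A_i$, so the problem is feasible. Since $\ip{\nu_1}e=1$ and $\psi(0)\le\frac1{4|\V|}$,
\[
P\Big(\frac e{|\V|}\Big)\le-\frac1{|\V|}+\frac1{2|\V|}<-\frac1{4|\V|}\le-\psi(0)\le\psi^*(0)=P(0).
\]
Thus $x^*\ne0$, which completes the proof of (b). \qed

\begin{rem}(Best approximation problems)
If we take $\rho_k=0$ for all $k$, then $\psi$ is the support function of the compact set $Q=\overline{\operatorname{conv}}\{e,a_1,a_2,\dots\}$, and the proof of Lemma \ref{lem:piece} still gives $\psi=\phi_k$ on $B_k$. Let $f_o$ be the indicator function of $Q$, and add $\nu_1$ to $\bar x_o$ and to every $z_o^t$. Steps 1, 2 and 4 then give a run that converges to the wrong point on a problem where all $f_i$ are indicator functions. For this variant, we claim neither a zero start nor uniqueness.
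\end{rem}

\section{Conclusion}

The distributed Dykstra's algorithm needs no synchronization of its bundle steps. For repetitive schedules, it needs a growth condition exactly when two maximal teams overlap, and the critical growth is then $\sqrt n(\log n)^{1/2+\Theta(1/m)}$. We have not determined the exact value of $p^*(m)$. Our classification also ranges over all closed convex functions. If the set of vertices with finite-valued functions is prescribed, then Theorem \ref{thm:conv} covers more schedules, and we do not know the exact class.

\appendix
\section{Further proofs}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
We may assume $\|w_j\|=1$ for $j\ge2$. Let $\varphi_j(x)=\min_{i\le j}\|x-q_i\|$, which is nonincreasing in $j$. For $j\ge2$, consider the cylinder of points $x=q_j+sw_j+h$ with $1\le s\le2$, $h\perp w_j$ and $\|h\|\le\sqrt\eta$. It lies in the ball $B$ of radius $4$ about $0$, and its volume is $c_d\eta^{(d-1)/2}$ for some $c_d>0$. On this cylinder,
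\[
\varphi_{j-1}(x)\ge\min_{i<j}\ip{w_j}{x-q_i}\ge s+\eta,\qquad
\varphi_j(x)\le\sqrt{s^2+\eta}\le s+\tfrac\eta2.
\]
So $\int_B(\varphi_{j-1}-\varphi_j)\ge\frac12c_d\eta^{(d+1)/2}$. Sum over $j$, and use $0\le\varphi_j\le5$ on $B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
For $l\le k$, we have $\theta_l\le4^{j(k)-j(l)}\theta_k\le4(k/l)^2\theta_k$. Since $k(t)\le k(s)+t-s$, this gives
\begin{equation}\label{eq:slow}
\theta_{k(s)}\le4(1+t-s)^2\theta_{k(t)}\quad\text{for }0\le s\le t.
\end{equation}
A vector whose norm is preserved by the product of the $\Pi_t$ over a cycle lies in every $\bA_t^\circ$ of that cycle. It then lies in $D$ and vanishes at $o$, so it is $0$. Each such product therefore has norm less than $1$. Only finitely many products occur, so there is $\mu\in(0,1)$ with
\begin{equation}\label{eq:contract}
\|\Pi_t\cdots\Pi_{s+1}\|\le C\mu^{t-s}\quad\text{for }s\le t.
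\end{equation}

Suppose inductively that $\|h^s\|\le1$ for all $s<t$. By \eqref{eq:sizes}, $\|y^s\|\le C\eps\theta_{k(s)}$ for those $s<t$ with $o\in S_s$. Unrolling \eqref{eq:rec} and using \eqref{eq:contract} and \eqref{eq:slow}, we obtain
\[
\|\x^s\|\le C\eps\sum_{s'\le s}\mu^{s-s'}\theta_{k(s')}\le C\eps\theta_{k(s)}\quad\text{for all }s<t.
\]
Each $W_s$ is a sum of summands in \eqref{eq:decomp}. So by \eqref{eq:rec}, at any step $s\le t$, the norm of each component of $h$ in \eqref{eq:decomp} grows by at most $C\eps\theta_{k(s)}$.

The $Y_c$-component vanishes at time $0$. By \eqref{eq:visit} for a label other than $c$, it also vanishes at some step of every cycle. It thus vanishes at some time in $[t-2\bar w,t]$, and by \eqref{eq:slow} its norm at time $t$ is at most $C\eps\theta_{k(t)}$.

For the $e$-component, pair \eqref{eq:orth} with $\one e$, which lies in every $\bA_s$, and sum over the steps $s<t$. As $\ip e{\nu_k}=1$ for all $k$, this gives $\ip e{h^{t-1}}=-\sum_i\ip e{x_i^{t-1}}$. So $|\ip e{h^t}|\le C\eps\theta_{k(t)}$ as well.

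None of the constants depends on $t$, $\eps$ or $\{\rho_k\}$. For a suitable $\kappa$, we therefore have $\|h^t\|\le\kappa\eps\theta_{k(t)}<1$. This closes the induction, and the bound on $\x^t$ follows after enlarging $\kappa$ if necessary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:piece}]
Let $z=\nu_k+h\in B_k$. Since $\ip{\nu_k}{a_k}=\lambda_k\ge2$ and $\ip{\nu_k}e=1$, we have $\ip z{a_k}>\ip ze$ for small $\eps$. We claim that, for small $\eps$,
\begin{equation}\label{eq:sep}
\ip z{a_k-a_l}>0\quad\text{for all $k\ne l$ and }z\in B_k.
\end{equation}
Let $k'=\pi(k,c_l)$. By \eqref{eq:lift},
\[
G:=\ip{\nu_k}{a_k-a_l}=\lambda_k-\lambda_{k'}\frac{s_l}{s_{k'}}\big(1-2\|\omega_{k'}-\omega_l\|^2\big).
\]
We compare $G$ with $G':=|\ip h{a_k-a_l}|\le\kappa\eps\theta_k\|a_k-a_l\|$.

\textbf{Case 1: $j(l)\ne j(k')$.} Then $\|\omega_{k'}-\omega_l\|\ge1$, so $G\ge2$, while $G'\le C\kappa\eps^2$.

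\textbf{Case 2: $j(l)=j(k')$ and $k'>k$.} Then $s_l=s_{k'}$ and $\theta_l\le\theta_k$. So $G\ge\lambda_k-\lambda_{k'}\ge\theta_k^2$, while $G'\le C\kappa\eps^2\theta_k^2$.

\textbf{Case 3: $j(l)=j(k')$ and $k'=k$.} Let $\Delta=\|\omega_k-\omega_l\|\ge2^{-j(k)}\ge\theta_k^2$. Then $G=2\lambda_k\Delta^2\ge4\theta_k^2\Delta$. Also,
\[
\|a_k-a_l\|\le s_k(1+\|\omega_k\|+\|\omega_l\|)\Delta\le C\eps\theta_k\Delta,
\]
so $G'\le C\kappa\eps^2\theta_k^2\Delta$.

In every case, $G>0$ and $G'\le C\kappa\eps^2G$, which proves \eqref{eq:sep}.

Now fix such an $\eps$ and an index $l$, and let $k\to\infty$. Then $\|\omega_{k'}\|\to\infty$, so by \eqref{eq:sizes}, $G$ is eventually at least a positive multiple of $R_k$. Meanwhile, $G'$ is bounded, and $\|z-\nu_l\|=O(R_k)$ on $B_k$ by \eqref{eq:phase} and \eqref{eq:sizes}. For the finitely many remaining $k$, we use \eqref{eq:sep} and the compactness of $B_k$. It follows that
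\[
\eta_l:=\inf\Big\{\frac{\ip z{a_k-a_l}}{1+\|z-\nu_l\|}:k\ne l,\ z\in B_k\Big\}>0.
\]
Let $\rho_l=\min\{\eta_l,\ \eps\theta_l,\ (4|\V|\,\|\nu_l\|)^{-1}\}$. For $k\ne l$ and $z\in B_k$, we get
\[
\phi_l(z)\le\ip{a_l}z+\eta_l\|z-\nu_l\|\le\ip{a_k}z\le\phi_k(z).
\]
Hence $\psi=\phi_k$ on $B_k$.
\end{proof}

\end{document}
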